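\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\vD}{v^{\mathrm{DR}}}
\newcommand{\vE}{v^{\mathrm{Eval}}}
\newcommand{\Ber}{\mathrm{Ber}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

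\title{On the Price of Out-of-Sample Guarantees in Distributionally Robust Multistage Convex Optimization: Worst-Case Horizon Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the cost of an out-of-sample guarantee grows with the number of stages $T$ in distributionally robust multistage convex optimization (DR-MCO). We assume independent stages, $n$ samples per stage, tail bounds about unknown centers, and value functions that are uniformly Lipschitz in the uncertainty.
For fixed $n$, Zhang and Sun bounded the gap between the Wasserstein DR-MCO value and the true optimal value by $O(T\sqrt{\ln T})$ for sub-Gaussian uncertainty and by $O(T^{3/2})$ under third moments.
We show that no data-driven choice of stagewise ambiguity sets improves the first bound, even if the choice uses the cost functions.
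For large $T$ and $n\le T^{1/7}$, there is a linear problem with two state variables on which every such choice with an out-of-sample guarantee has worst-case policy regret $\Omega(T\sqrt{\ln T/n})$. Sample average approximation has regret $O(T/\sqrt n)$ on the same problem.
The second bound can be improved.
For fixed $n$, moments of order $q>2$, and unrestricted state dimension, the optimal exponent of $T$ is $1+1/q$ for Wasserstein radii fixed in advance and $1+1/(qn)$ over all ambiguity sets.
The latter exponent is attained by Wasserstein balls with explicit data-dependent radii.
\end{abstract}

\section{Introduction}

In distributionally robust multistage convex optimization (DR-MCO), each expectation in a dynamic programming recursion is replaced by a supremum over an ambiguity set.
The sets may be Wasserstein balls~\cite{duque,zs}, divergence balls~\cite{philpott}, or the dual sets of coherent risk measures.
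Since each stage has its own set, the models can be solved by dual dynamic programming~\cite{zsalg}.
One reason to use them with scarce data is the \emph{out-of-sample guarantee}: with high probability, the optimal value of the model is an upper bound on the true mean cost of its policy~\cite{mek}.

Zhang and Sun~\cite[Sections 2.2--2.3]{zs} quantified the cost of this guarantee over a long horizon.
Using the concentration inequalities of~\cite{fg}, they choose Wasserstein radii for which all $T-1$ balls contain the true measures at once.
For a fixed sample size and uniformly Lipschitz value functions, the optimal value of their model then exceeds the true optimal value by $O(T\sqrt{\ln T})$ for sub-Gaussian uncertainty, and by $O(T^{3/2})$ under third moments.
A guarantee that deteriorates with the horizon also appears in Wasserstein robust linear quadratic control~\cite{kimyang}.
Related finite-sample results are known for nested-distance models~\cite{gah} and for Markovian data~\cite{park}.

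There is good reason to suspect that the superlinear growth comes from the proof.
The guarantee is a single inequality between two total costs, so pessimism in most stages could pay for optimism in a few.
In static problems, under suitable assumptions, guarantees do hold for balls much too small to contain the true measure~\cite{gao,aim,lemalick}.
Moreover, radii are tuned to the problem in practice, and the sets need not be balls.

The lower bounds that we know do not settle this question.
Least conservative certificates have been identified for static problems as the sample size grows~\cite{vmk,vz}.
The conservatism of nested risk measures has been studied without sampling~\cite{ips}.
The bounds of Qin, Simchi-Levi and Zhu~\cite{qsz} for inventory control apply to all learning methods, and they correspond to a regret of order $T/\sqrt n$ with $n$ samples per stage.
Sample average approximation attains this order.
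A superlinear bound must therefore use the DR-MCO recursion itself.

This paper makes the following contributions. All of them concern independent stages, tail bounds about unknown centers, and value functions that are uniformly Lipschitz in the uncertainty.
\begin{enumerate}
\item We prove that the factor $\sqrt{\ln T}$ cannot be removed by any data-driven choice of stagewise ambiguity sets.
For large $T$ and $n\le T^{1/7}$, we construct a linear problem with scalar sub-Gaussian uncertainty and two state variables on which a guarantee forces worst-case regret $\Omega(T\sqrt{\ln T/n})$ (Theorem~\ref{thm:subG}).
The sets may be randomized and may depend on the costs and on all the data.
The bound concerns the true cost of the policy. It holds at every fixed positive confidence level, even if the guarantee is relaxed by $\sqrt T$.
\item For fixed $n$ and moments of order $q>2$, we show that the optimal exponent of $T$ is $1+1/(qn)$ (Theorems~\ref{thm:upper} and~\ref{thm:heavy}).
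For Wasserstein balls whose radii are fixed before sampling, it is $1+1/q$ (Proposition~\ref{prop:simple} and Theorem~\ref{thm:fixed}).
Thus the exponent $3/2$ in~\cite{zs} improves to $4/3$, and to $1+1/(3n)$ with data-dependent radii, but no further.
These two lower bounds use up to $T$ state variables.
\item We introduce a take-or-pay contract that uses up almost all the slack in a robust optimal value, whatever the ambiguity sets are (Lemmas~\ref{lem:step} and~\ref{lem:commit}).
It turns the pessimism of the model into money that the policy actually spends. Pessimism in one stage can then no longer pay for optimism in another.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Tails and ambiguity sets & Bound in~\cite{zs} & Upper bound here & Lower bound here\\
\midrule
Sub-Gaussian, any sets & $T\sqrt{\ln T}$ & $T\sqrt{\ln T}$ & $T\sqrt{\ln T}$\\
Third moments, fixed radii & $T^{3/2}$ & $T^{4/3}$ & $T(T/\ln T)^{1/3}$\\
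Third moments, any sets & $T^{3/2}$ & $T^{1+1/(3n)}$ & $T(T/\ln T)^{1/(3n)}$\\
\bottomrule
\end{tabular}
\caption{Order of the worst-case gap between the DR-MCO value and the true optimal value under an out-of-sample guarantee, for fixed $n$. The lower bounds also hold for the regret of the policy.}
\end{table}

Section~\ref{sec:model} sets up the model and proves the upper bounds.
Section~\ref{sec:tools} develops the two tools behind the lower bounds, which are proved in Section~\ref{sec:lower}.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Data-driven Model and Upper Bounds}\label{sec:model}

\subsection{Model Formulation}

We use the notation of~\cite{zs} and take $T\ge3$.
A \emph{problem} consists of compact convex state spaces $\calX_t$, closed uncertainty sets $\Xi_t\subseteq\bbR^{\delta_t}$, and local costs $f_t(x_{t-1},x_t;\xi_t)$, with $x_0$ and $\xi_1$ given.
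Each $f_t$ is lower semicontinuous, bounded below, and convex in $(x_{t-1},x_t)$, and the value $+\infty$ encodes constraints.
Adding constants makes the costs nonnegative, as in~\cite{zs}, without changing any difference studied here.
Given nonempty sets $\calP_t$ of probability measures on $\Xi_t$, put $\calQ_T=0$ and
\begin{equation}\label{eq:recursion}
Q_t(x_{t-1};\xi_t):=\min_{x_t\in\calX_t}f_t(x_{t-1},x_t;\xi_t)+\calQ_t(x_t),\qquad
\calQ_{t-1}(x_{t-1}):=\sup_{p\in\calP_t}\int Q_t(x_{t-1};\xi)\dif p(\xi).
\end{equation}
The optimal value of the model is $\vD:=Q_1(x_0;\xi_1)$.
An optimal policy is a measurable selection of minimizers in~\eqref{eq:recursion}.

The true uncertainties $\xi_2,\dots,\xi_T$ are independent, with unknown measures $\nu_2,\dots,\nu_T$.
We write $\vE$ for the mean cost of the selected policy under these measures.
The true optimal value $v^*$ is the value of~\eqref{eq:recursion} with $\calP_t=\{\nu_t\}$.
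The \emph{guarantee} is the event $\vE\le\vD$, and the \emph{regret} is $\vE-v^*\ge0$.
When the guarantee holds, a lower bound on the regret is also a lower bound on $\vD-v^*$.

The data are mutually independent samples $\hat\xi_{t,1},\dots,\hat\xi_{t,n}\sim\nu_t$ for $t\ge2$, with empirical measures $\hat\nu_t$.
We denote the Dirac measure at $\xi$ by $\Delta_\xi$ and the Euclidean $1$-Wasserstein distance by $W$.
The \emph{Wasserstein model} with radii $\rho_t$ uses the sets $\calP_t=\{p:W(p,\hat\nu_t)\le\rho_t\}$.
The \emph{nominal model}, or sample average approximation, has $\rho_t=0$.

\begin{definition}
A \emph{rule} for a given problem is a possibly randomized map from the data of all stages to nonempty sets $\calP_2,\dots,\calP_T$ and an optimal policy of~\eqref{eq:recursion}.
We only require that the resulting worst-case expectations and decisions be measurable.
\end{definition}

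A rule is chosen after the problem, so it may use the costs in any way.
Cross-validated radii, moment constraints, divergence balls, and nested coherent risk measures are all covered.

\begin{definition}
A problem is \emph{$l$-regular} if $Q_t(x;\cdot)$ is finite and $l$-Lipschitz for all $t\ge2$, all $x\in\calX_{t-1}$, and every choice of nonempty $W$-bounded sets of measures with finite means.
\end{definition}

This is the Lipschitz hypothesis of~\cite[Section 2.3]{zs}, imposed for all ambiguity sets at once.
Our hard examples satisfy it in this strong form.
The proofs of the upper bounds use it only for the sets actually chosen.

We consider two classes of measures, with the scale normalized to one and $q>2$:
\[
\calS:=\Bigl\{\nu:\int e^{\|\xi-\bar\xi\|^2}\dif\nu\le2\text{ for some }\bar\xi\Bigr\},\qquad
\calM_q:=\Bigl\{\nu:\int\|\xi-\bar\xi\|^q\dif\nu\le1\text{ for some }\bar\xi\Bigr\}.
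\]
In both classes $W(\nu,\Delta_{\bar\xi})\le1$, and both contain every measure on $[0,1]$.
The center $\bar\xi$ is unknown and may change from stage to stage.
This matters: with known centers, the unit balls around the measures $\Delta_{\bar\xi}$ would give a guarantee at cost $O(T)$ without any data.

\subsection{Out-of-Sample Guarantee with Data-dependent Radii}

We start with a standard perturbation bound, in the spirit of~\cite[Sections 2.2--2.3]{zs}.

\begin{lemma}\label{lem:perturb}
For an $l$-regular problem, let $\omega:=\sum_{t=2}^T\sup_{p\in\calP_t}W(p,\nu_t)$, and suppose that $\omega<\infty$ and that each $\nu_t$ has a finite mean.
Then $|\vD-v^*|\le l\omega$ and $|\vD-\vE|\le l\omega$.
If $\nu_t\in\calP_t$ for all $t$, then $\vE\le\vD$.
\end{lemma}
\begin{proof}
Let $\calQ'_t$ be either the true optimal cost-to-go function or the true cost-to-go function of the selected policy. In both cases,
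\[
\Bigl|\calQ'_{t-1}(x)-\int Q_t(x;\cdot)\dif\nu_t\Bigr|\le\sup_{\calX_t}|\calQ'_t-\calQ_t|,\qquad
\Bigl|\calQ_{t-1}(x)-\int Q_t(x;\cdot)\dif\nu_t\Bigr|\le l\sup_{p\in\calP_t}W(p,\nu_t).
\]
Backward induction gives the first two claims.
For the selected policy, $\calQ'_t\le\calQ_t$ and $\nu_t\in\calP_t$ imply $\calQ'_{t-1}(x)\le\int Q_t(x;\cdot)\dif\nu_t\le\calQ_{t-1}(x)$. This gives the last claim.
\end{proof}

For a measure $\nu$ on $\bbR$ with distribution function $F$, and an empirical measure $\hat\nu$ of $k$ samples with distribution function $\hat F$, we have the well-known estimate (see~\cite{bl})
\begin{equation}\label{eq:scalar}
\bbE\,W(\hat\nu,\nu)=\int\bbE|\hat F-F|\le\frac1{\sqrt k}\int\sqrt{F(1-F)}\le\frac J{\sqrt k}.
\end{equation}
By Markov's inequality, we may take $J=2\sqrt\pi$ on $\calS$ and $J=2q/(q-2)$ on $\calM_q$.
This leads to two benchmarks.

\begin{proposition}\label{prop:simple}
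Consider an $l$-regular problem and $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item If the $\nu_t$ are scalar measures, all in $\calS$ or all in $\calM_q$, then the nominal model satisfies
$\vE\le\vD+lJT/(\eta\sqrt n)$ and $\vE-v^*\le2lJT/(\eta\sqrt n)$.
\item If all $\nu_t\in\calM_q$, then the Wasserstein model with $\rho_t=2(T/\eta)^{1/q}$ satisfies
$\vE\le\vD\le v^*+4lT(T/\eta)^{1/q}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For part 1, apply Markov's inequality to $\sum_tW(\hat\nu_t,\nu_t)$, and use~\eqref{eq:scalar} and Lemma~\ref{lem:perturb}.
For part 2, the variable $W(\hat\nu_t,\nu_t)\le1+\frac1n\sum_k\|\hat\xi_{t,k}-\bar\xi_t\|$ has $L^q$ norm at most $2$.
It therefore exceeds $\rho_t$ with probability at most $\eta/T$.
If it exceeds $\rho_t$ for no $t$, then Lemma~\ref{lem:perturb} applies with $\omega\le2\sum_t\rho_t$.
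\end{proof}

A fixed radius must allow for one outlying sample in any stage.
However, an outlier is visible in the data unless most samples of its stage are outliers too.
This suggests enlarging only the balls whose samples disagree. Define
\[
r_{\calS}(n,T):=\sqrt{\frac{\ln T}n},\qquad
r_{\calM_q}(n,T):=\begin{cases}T^{1/(qn)},&n\le\ln T,\\ \sqrt{\ln T/n},&n>\ln T.\end{cases}
\]
The next proof adapts the median-of-means idea in metric spaces~\cite{ny,hs}. We keep the empirical measure as the center of the ball and use the blocks only to set the radius.

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1/2)$, let $\calC$ be $\calS$ or $\calM_q$, and suppose all $\nu_t\in\calC$.
Assume that $n\le\ln T$ or that all uncertainties are scalar.
Then there are radii $\rho_t$, depending only on $(\calC,n,T,\eta)$ and the samples of stage $t$, with the following property.
With probability at least $1-2\eta$, the Wasserstein model of every $l$-regular problem satisfies
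\[
\vE\le\vD\le v^*+C\,l\,T\,r_{\calC}(n,T),
\]
where $C$ depends only on $\eta$ and $\calC$.
\end{theorem}
\begin{proof}
Put $\ell:=\ln(T/\eta)$, $k:=\min\{n,\lceil\ell\rceil\}$ and $g:=\ell/k$.
Form $k$ disjoint blocks of $n':=\lfloor n/k\rfloor$ samples in stage $t$, with empirical measures $\hat\nu_{t,1},\dots,\hat\nu_{t,k}$.
For constants $\gamma>1$ and $r>0$ specified below, let
\begin{equation}\label{eq:radius}
\rho_t:=\gamma\bar d_t+r,\qquad\bar d_t:=\frac1k\sum_{j=1}^kW(\hat\nu_t,\hat\nu_{t,j}).
\end{equation}
Call block $j$ good if $W(\hat\nu_{t,j},\nu_t)\le r$, and let $\beta\le1$ bound the probability that a block is not good.
If at least $k/\gamma$ blocks are good, then one of the good blocks has $W(\hat\nu_t,\hat\nu_{t,j})\le\gamma\bar d_t$, and so $W(\hat\nu_t,\nu_t)\le\rho_t$.
Otherwise more than $k(1-1/\gamma)$ blocks are not good, which has probability at most $2^k\beta^{k(1-1/\gamma)}$.
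This is at most $\eta/T$ whenever $\beta^{1-1/\gamma}\le e^{-g-1}$.
Each of the following choices meets that condition.
\begin{itemize}
\item Suppose $n\le\ell$ and $\calC=\calM_q$. The blocks are single samples, so $\bbE\bar d_t\le2$ and $W(\hat\nu_{t,j},\nu_t)\le1+\|\hat\xi_{t,j}-\bar\xi_t\|$.
Take $\gamma=g+2$, $r=1+e^{(g+2)/q}$ and $\beta=e^{-g-2}$. Then $\bbE\rho_t=O(e^{g/q})$.
\item Suppose $n\le\ell$ and $\calC=\calS$. The same two estimates hold, and $g\ge1$.
Take $\gamma=2$, $r=1+\sqrt{2g+3}$ and $\beta=e^{-2g-2}$. Then $\bbE\rho_t=O(\sqrt g)$.
\item Suppose $n>\ell$. Then the uncertainties are scalar, $g\le1$, and $n'\ge n/(4\ell)$.
Using~\eqref{eq:scalar}, take $\gamma=2$, $r=e^4J/\sqrt{n'}$ and $\beta=e^{-4}$.
Since $\bbE\bar d_t\le2J/\sqrt{n'}$, we get $\bbE\rho_t=O(\sqrt{\ell/n})$.
\end{itemize}
As $\ell=\ln T+\ln(1/\eta)$, in every case $\bbE\rho_t\le C'r_\calC(n,T)$ with $C'$ depending only on $\eta$ and $\calC$.
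Hence, with probability at least $1-2\eta$, all balls contain the true measures and $\sum_t\rho_t\le C'Tr_\calC(n,T)/\eta$.
Lemma~\ref{lem:perturb} completes the proof.
\end{proof}

\begin{remark}
In their inventory experiments, Zhang and Sun scale the radii by the heuristic statistic $\hat d_t:=\max_kW(\hat\nu_t,\Delta_{\hat\xi_{t,k}})$~\cite[Section 4.2.1]{zs}.
For fixed $n$, this statistic achieves the rate of Theorem~\ref{thm:upper} on $\calM_q$ once an offset is added.
Indeed, $W(\hat\nu_t,\nu_t)\le\hat d_t+1+\min_k\|\hat\xi_{t,k}-\bar\xi_t\|$ and $\bbE\hat d_t\le2n$.
The minimum exceeds $(T/\eta)^{1/(qn)}$ with probability at most $\eta/T$, so $\rho_t=\hat d_t+1+(T/\eta)^{1/(qn)}$ suffices.
\end{remark}

\section{Take-or-Pay Contracts and a Testing Inequality}\label{sec:tools}

From now on $N:=\lfloor(T-1)/2\rfloor$. If $T$ is even, the last stage is deterministic and has no cost.
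Our examples have $N$ \emph{price stages}, with uncertainties $s_i\in[0,R]$ for some $R\ge1$, and $N$ \emph{signal stages}, with uncertainties $\zeta_i\in[0,1]$.
Appending zero coordinates embeds them in any uncertainty dimension.
Given ambiguity sets, $m_i$ denotes the supremum of the mean of $s_i$ over the set of its stage.

\subsection{Take-or-Pay Contracts under Arbitrary Ambiguity Sets}

Fix $\kappa\in(0,1]$, and put
\[
\varepsilon:=\frac1{NR},\qquad\lambda:=\frac\kappa{2R},\qquad\Lambda:=\frac{\ln(eNR)}\lambda=\frac{2R}\kappa\ln(eNR).
\]
Under the contract, the decision maker commits to an amount $u_0\in[0,NR]$ and receives a rebate $\varepsilon u_0\le1$.
Each qualifying payment reduces the balance by $1+\kappa$ times its size.
Any positive balance must be paid at the end.

We will show that a DR-MCO policy commits to almost its entire worst-case mean spending.
The obstacle is that the supremum in~\eqref{eq:recursion} is taken separately in every state.
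After a run of low prices, the adversary can switch to measures with low means in order to trigger the final payment.
Doing so forfeits some of the earlier payments. We keep track of the forfeited amount $\theta$ with the potential
\[
\psi(v):=\inf_{\theta\ge0}\bigl\{\theta+\lambda^{-1}e^{\lambda(v-\theta)}\bigr\}.
\]
Since $\lambda^{-1}e^{\lambda z}\ge[z]_+:=\max\{z,0\}$, we have $[v]_+\le\psi(v)\le\lambda^{-1}e^{\lambda v}$.

\begin{definition}
A function $U:\bbR\to\bbR$ has \emph{type $(B,M)$} if it is nondecreasing and $1$-Lipschitz, equals $B$ on $(-\infty,0]$, and satisfies $U(u)\le B+\psi(u-M)$ for all $u$.
\end{definition}

Such a function is at least $B$ everywhere. The final payment $[u]_+$ has type $(0,0)$.
For a family of functions with a common $M$ and bounded $B$, taking an infimum, a supremum, or an average preserves the type, with the same operation applied to $B$.

\begin{lemma}\label{lem:step}
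Let $U$ have type $(B,M)$.
Let $\calP$ be any nonempty set of probability measures on $[0,R]$, and let $m$ be the supremum of their means.
If $0\le w\le\min\{c,1\}$, then
\[
U'(u):=\sup_{p\in\calP}\int\bigl[cs+U(u-(1+\kappa)ws)\bigr]\dif p(s)
\]
has type $(B+cm,\,M+wm)$.
\end{lemma}
\begin{proof}
Only the upper bound needs an argument.
For $s\in[0,R]$, the number $z:=\lambda(1+\kappa)ws$ lies in $[0,\kappa(1+\kappa)/2]$. Hence
\[
e^{-z}\le1-z\Bigl(1-\frac z2\Bigr)\le1-\lambda ws\Bigl(1+\kappa-\frac{\kappa(1+\kappa)^2}4\Bigr)\le1-\lambda ws.
\]
If $p\in\calP$ has mean $a\le m$, it follows that $\int e^{-\lambda(1+\kappa)ws}\dif p\le e^{-\lambda wa}$.
Fix $\theta\ge0$ and put $v:=u-M$.
Using the point $\theta+w(m-a)\ge0$ in the infimum that defines $\psi$, we obtain
\begin{align*}
\int\bigl[cs+\psi(v-(1+\kappa)ws)\bigr]\dif p
&\le ca+w(m-a)+\theta+\lambda^{-1}e^{\lambda(v-wm-\theta)}\,e^{\lambda wa}\int e^{-\lambda(1+\kappa)ws}\dif p\\
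&\le cm+\theta+\lambda^{-1}e^{\lambda(v-wm-\theta)},
\end{align*}
where the last step uses $w\le c$.
Now take the infimum over $\theta$ and the supremum over $p$.
\end{proof}

\begin{lemma}\label{lem:commit}
Let $U$ have type $(B,M)$ with $0\le M\le NR$.
Then the minimum of $U(u)-\varepsilon u$ over $[0,NR]$ lies in $[B-1,B]$, and every minimizer satisfies $u_0\ge M-\Lambda$.
\end{lemma}
\begin{proof}
The first claim follows from $U\ge B$, $U(0)=B$, and $\varepsilon NR=1$.
Let $u':=M-\lambda^{-1}\ln(NR)\le NR$.
If $u'<0$, the second claim is trivial. Otherwise
\[
B-\varepsilon u_0\le U(u_0)-\varepsilon u_0\le U(u')-\varepsilon u'\le B+\varepsilon/\lambda-\varepsilon u',
\]
so $u_0\ge u'-1/\lambda=M-\Lambda$.
\end{proof}

\subsection{A One-sided Testing Inequality}

The true measures will be indexed by $b\in\{0,1\}^N$.
Given measures $\mu_0\ll\mu_1$ on $[0,R]$ with means $a_0<a_1$, and $\sigma\in(0,1)$, we let
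\begin{equation}\label{eq:family}
s_i\sim\mu_{b_i},\qquad\zeta_i\sim\Ber(\sigma b_i),\qquad i=1,\dots,N,
\end{equation}
where $\Ber$ denotes a Bernoulli measure.
A signal thus appears only if the corresponding price has the higher mean.
Let $\calD_i$ collect the $n$ samples of $s_i$ and the $n$ samples of $\zeta_i$, and let $P_{b_i}$ be its law.
With $\varphi:=\mathrm dP_0/\mathrm dP_1$, put
\begin{equation}\label{eq:chi}
\chi:=\int\varphi^2\dif P_1=\biggl(\frac1{1-\sigma}\int\Bigl(\frac{\mathrm d\mu_0}{\mathrm d\mu_1}\Bigr)^2\dif\mu_1\biggr)^n\ge1.
\end{equation}
The next lemma says that a selection containing few indices with $b_i=1$ must be small.
It is a one-sided variant of Assouad's hypercube argument (see~\cite{tsybakov}).

\begin{lemma}\label{lem:test}
Let $b$ be uniform on $\{0,1\}^N$, and let $z\in[0,1]^N$ be a possibly randomized function of the data.
For all $L\ge0$ and $\vartheta>0$,
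\[
\bbP\Bigl(\sum_ib_iz_i\le L\ \text{ and }\ \sum_iz_i>\vartheta N\Bigr)\le\frac2\vartheta\sqrt{\frac{\chi(L+1)}N}.
\]
\end{lemma}
\begin{proof}
Let $A:=\{\sum_ib_iz_i\le L\}$ and $Z_i:=z_i\mathbf 1\{\sum_{j\ne i}b_jz_j\le L\}$. On $A$ we have $Z_i=z_i$.
The variable $Z_i$ is a function of the data, the random seed, and $(b_j)_{j\ne i}$.
Changing the law of $\calD_i$ from $P_0$ to $P_1$ therefore gives $\bbE[(1-b_i)Z_i]=\bbE[b_iZ_i\varphi(\calD_i)]$.
If some $b_iZ_i$ is positive, then $\sum_jb_jz_j\le L+1$. So $\sum_ib_iZ_i^2\le L+1$ always holds.
By the Cauchy--Schwarz inequality,
\[
\bbE\Bigl[\mathbf 1_A\sum_i(1-b_i)z_i\Bigr]\le\Bigl(\bbE\sum_ib_iZ_i^2\Bigr)^{1/2}\Bigl(\bbE\sum_ib_i\varphi(\calD_i)^2\Bigr)^{1/2}\le\sqrt{(L+1)\chi N}.
\]
Also $\mathbf 1_A\sum_ib_iz_i\le\min\{L,N\}\le\sqrt{(L+1)\chi N}$.
Add the two bounds and apply Markov's inequality.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

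In each proof below we draw $b$ uniformly and bound a probability under the joint law of $b$, the data, and the random seed.
The same bound then holds conditionally on at least one value of $b$, and this value supplies the true measures.
The problem itself does not depend on $b$.
We also use that $\sum_ib_i\le9N/16$ with probability tending to one.

\subsection{Arbitrary Ambiguity Sets: Sub-Gaussian Uncertainty}

\begin{example}[Purchases with optional trades]\label{ex:one}
Fix a reference price $\tau\in[0,R]$.
\begin{itemize}
\item In stage $1$, choose $u_0\in[0,NR]$ at cost $-\varepsilon u_0$.
\item In stage $2i$, observe $\zeta_i$ and choose $y_i\in[0,\zeta_i]$ at no cost. The state becomes $(u_{i-1},y_i)$.
\item In stage $2i+1$, observe $s_i$, pay $s_i+y_i(s_i-\tau)/R$, and set $u_i=u_{i-1}-(1+\kappa)s_i$. If $i=N$, also pay $[u_N]_+$.
\end{itemize}
The state spaces are given by $u_i\in[-2iR,NR]$ and $y_i\in[0,1]$.
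Every stage is a linear program that is feasible for all incoming states and uncertainties.
\end{example}

The decision maker buys one unit in every period under the contract.
A signal offers a small additional trade, which the model accepts if $m_i<\tau$.
We will take $\tau<a_1$, so that under~\eqref{eq:family} every trade on offer loses money on average.

\begin{proposition}\label{prop:one}
Example~\ref{ex:one} is $2$-regular.
Suppose the true measures are given by~\eqref{eq:family} with $a_1>\tau$.
Put $z_i:=\mathbf 1\{m_i<\tau\}$ and $\Gamma:=1+\Lambda+\kappa NR$.
Then, for all ambiguity sets and every optimal policy,
\begin{equation}\label{eq:one}
\vD\le\sum_im_i,\qquad
\vE\ge\sum_im_i-\Gamma+\frac{\sigma(a_1-\tau)}R\sum_ib_iz_i,\qquad
v^*\le\sum_ia_{b_i}.
\end{equation}
\end{proposition}
\begin{proof}
Let $U_N(u):=[u]_+$. For all real $u$, the recursion~\eqref{eq:recursion} can be written as
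\begin{align*}
G_i(u,y)&:=\sup_{p\in\calP_{2i+1}}\int\Bigl[s+\frac{y(s-\tau)}R+U_i(u-(1+\kappa)s)\Bigr]\dif p(s),\\
U_{i-1}(u)&:=\sup_{p\in\calP_{2i}}\int\min_{0\le y\le\zeta}G_i(u,y)\dif p(\zeta).
\end{align*}
Put $M_i:=\sum_{j>i}m_j$.
We claim that $U_i$ has type $(B_i,M_i)$ for some $B_i\le M_i$. This is true for $i=N$.
If it is true for $i$, then Lemma~\ref{lem:step} with $c=1+y/R$ and $w=1$ shows that $G_i(\cdot,y)$ has type $(B_i+m_i+y(m_i-\tau)/R,\,M_{i-1})$.
Hence $U_{i-1}$ has type $(B_{i-1},M_{i-1})$, where
\[
B_{i-1}=B_i+m_i+\sup_{p\in\calP_{2i}}\int\frac{-\zeta[\tau-m_i]_+}R\dif p(\zeta)\le M_{i-1}.
\]
This proves the claim.
Lemma~\ref{lem:commit} now gives $\vD\le M_0$ and $u_0\ge M_0-\Lambda$.

Since $U_i$ is nondecreasing and $1$-Lipschitz, the integrand defining $G_i$ has slopes in $[-1,2]$ as a function of $s$.
Since $|s-\tau|\le R$, the function $G_i$ is $1$-Lipschitz in $y$, so $\min_{0\le y\le\zeta}G_i(u,y)$ is $1$-Lipschitz in $\zeta$.
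Thus the problem is $2$-regular.

For $y'>y$ we have $G_i(u,y')\le G_i(u,y)-(y'-y)(\tau-m_i)/R$.
So if $z_i=1$, every optimal policy chooses $y_i=\zeta_i$ in every state.
Using $[u_N]_+\ge u_0-(1+\kappa)\sum_is_i$, the total cost along any path is at least
\[
u_0-1-\kappa\sum_is_i+\frac1R\sum_iy_i(s_i-\tau)\ \ge\ M_0-\Gamma+\frac1R\sum_iy_i(s_i-\tau).
\]
Under the true measures, $y_i$ is independent of $s_i$, and $y_i=0$ if $b_i=0$.
If $b_i=1$, the mean of $y_i(s_i-\tau)$ is at least $\sigma z_i(a_1-\tau)$.
This proves the bound on $\vE$.
The policy $u_0=0$, $y=0$ gives the bound on $v^*$.
\end{proof}

The slack $\vD-\vE$ in~\eqref{eq:one} is at most $\Gamma$, however large the ambiguity sets are.
The guarantee therefore limits the number of stages whose mean price is underestimated, and Lemma~\ref{lem:test} applies.

\begin{theorem}\label{thm:subG}
For every $\eta>0$ there is $T_0$ such that the following holds for all $T\ge T_0$ and $1\le n\le T^{1/7}$.
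There is a $2$-regular linear problem with scalar uncertainties and at most two state variables such that, for every rule, some true measures $\nu_t\in\calS$ satisfy
\[
\bbP\biggl(\vE\le\vD+\sqrt T\ \text{ and }\ \vE-v^*\le\frac T{110}\sqrt{\frac{\ln T}n}\biggr)\le\eta.
\]
If $n>(\ln T)/10$, these measures are supported on $[0,1]$.
\end{theorem}
\begin{proof}
Let $h:=(\ln T)/(10n)$ and choose the price measures as follows.
\begin{itemize}
\item If $h\ge1$, let $R=\sqrt h$, $\mu_0=\Delta_0$, and $\mu_1=e^{-h}\Delta_0+(1-e^{-h})\Delta_R$. Taking the center $R$ shows that $\mu_1\in\calS$.
\item If $h<1$, let $R=1$, $\mu_0=\Ber((1-\sqrt h)/2)$, and $\mu_1=\Ber(1/2)$.
\end{itemize}
The integral $\int(\mathrm d\mu_0/\mathrm d\mu_1)^2\dif\mu_1$ equals $e^h$ in the first case and $1+h\le e^h$ in the second.
With $\sigma=1/(n+1)$, formula~\eqref{eq:chi} gives $\chi\le eT^{1/10}$.
Let $D:=a_1-a_0$. For $T\ge e^{10}$, both cases satisfy
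\[
D\ge\sqrt h/2,\qquad R/D\le2\sqrt n,\qquad1\le R\le\sqrt{\ln T}.
\]

Use Example~\ref{ex:one} with $\tau=a_1-D/4$ and $\kappa=N^{-1/2}$.
Then $\Gamma=O(R\sqrt T\ln T)$. Here and in the rest of the proof, implied constants are absolute.
By~\eqref{eq:one}, the inequality $\vE\le\vD+\sqrt T$ implies
\[
\sum_ib_iz_i\le L:=\frac{4R(\Gamma+\sqrt T)}{\sigma D}=O\bigl(n^{3/2}\sqrt T\ln^2T\bigr).
\]
Apply Lemma~\ref{lem:test} with $\vartheta=D/(16R)$.
The square of its probability bound is
\[
O\bigl(n\cdot T^{1/10}\cdot n^{3/2}T^{-1/2}\ln^2T\bigr)=O\bigl(T^{-3/70}\ln^2T\bigr).
\]
So outside an event of probability $o(1)$, the inequality $\vE\le\vD+\sqrt T$ implies both $\sum_iz_i\le\vartheta N$ and $\sum_ib_i\le9N/16$.
Since $m_i\ge\tau(1-z_i)$ and $\tau\le R$, we then have
\begin{equation}\label{eq:excess}
\sum_im_i-\sum_ia_{b_i}\ge N\Bigl(a_0+\frac{3D}4\Bigr)-\frac{ND}{16}-N\Bigl(a_0+\frac{9D}{16}\Bigr)=\frac{ND}8.
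\end{equation}
By~\eqref{eq:one}, the regret is at least $ND/8-\Gamma$.
As $\Gamma/(ND)=O(\sqrt{n/T}\ln T)=o(1)$, this is at least
\[
(1-o(1))\frac T{32\sqrt{10}}\sqrt{\frac{\ln T}n}.
\]
Finally, $32\sqrt{10}<110$, and all the estimates are uniform in $n$ and in the rule.
\end{proof}

\begin{remark}
Zhang and Sun also bound the slack $\vD-\vE$, which is small in Example~\ref{ex:one} by design.
Consider a rule that does not look at the costs, such as theirs, and apply it to the problem with the same uncertainties, no decisions, and total cost $\sum_is_i$.
The slack in that problem is the left-hand side of~\eqref{eq:excess}.
So if such a rule has a guarantee at a fixed confidence level on Example~\ref{ex:one}, its worst-case slack is also $\Omega(T\sqrt{\ln T/n})$.
\end{remark}

\subsection{Arbitrary Ambiguity Sets: Finite Moments}

Example~\ref{ex:one} tolerates more than $\sqrt T$ underestimated stages.
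For sub-Gaussian tails this costs only a constant factor, but for heavy tails it would change the exponent.
The next example tolerates only $O(\ln T)$ of them.
It lets the decision maker replace expensive purchases by forward purchases, which do not count toward the contract.
Very little then counts toward the contract under the true measures, and we can take $\kappa$ constant.

\begin{example}[Forward and spot purchases]\label{ex:two}
Fix $\kappa\le1/10$ and the forward price $\tau:=(1-5\kappa)R$.
\begin{itemize}
\item In stage $1$, choose spot quantities $y\in[0,1]^N$, pay $\tau\sum_i(1-y_i)$, and set $w=y$.
\item In stage $1+i$, observe $\zeta_i$ and replace $w_i$ by $(1-\zeta_i)y_i$. If $i=N$, then also choose $u_0\in[0,NR]$ at cost $-\varepsilon u_0$.
\item In stage $N+1+i$, observe $s_i$, pay $y_is_i$, and set $u_i=u_{i-1}-(1+\kappa)w_is_i$. If $i=N$, also pay $[u_N]_+$.
\end{itemize}
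The state is $(y,w,u)$, where $0\le w\le y\le1$ componentwise and $u_i\in[-2iR,NR]$. Its dimension is at most $T$.
In this example a signal excludes a purchase from the contract.
\end{example}

Assume $R^{-q}\le\kappa$. In~\eqref{eq:family} we now take
\begin{equation}\label{eq:heavy}
\mu_0=\Delta_0,\qquad\mu_1=R^{-q}\Delta_0+(1-R^{-q})\Delta_R,\qquad\sigma=1/2.
\end{equation}
All the resulting measures belong to $\calM_q$, and $\chi=(2R^q)^n$.
Two-point measures with a rare atom are a standard device in lower bounds for heavy-tailed mean estimation~\cite{catoni,dllo}.

\begin{proposition}\label{prop:two}
For $N\ge2$, Example~\ref{ex:two} is $1$-regular.
Let $F(y):=\sum_i[y_im_i+(1-y_i)\tau]$, and let the true measures be given by~\eqref{eq:family} and~\eqref{eq:heavy}.
Then $v^*\le\tau\sum_ib_i$.
For all ambiguity sets and every optimal policy, the first-stage decision $y$ satisfies
\begin{gather}
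\sum_iy_i[m_i-\tau]_++\sum_i(1-y_i)[\tau-m_i]_+\le1,\label{eq:nearopt}\\
\vD\le F(y),\qquad\vE\ge F(y)+\kappa R\sum_ib_iy_i-\Lambda-2.\label{eq:two}
\end{gather}
In particular, the guarantee implies $\sum_ib_iy_i\le L:=3\kappa^{-2}\ln(eNR)$.
\end{proposition}
\begin{proof}
The policy $y_i=1-b_i$, $u_0=0$ gives the bound on $v^*$.
There are no decisions after stage $N+1$.
Applying Lemma~\ref{lem:step} backward, with $(c,w)=(y_i,w_i)$, shows that the cost-to-go after stage $N+1$ has type $(\sum_iy_im_i,\sum_iw_im_i)$ as a function of $u_0$.
Let $V(y,w)$ be the minimum over $u_0$ of this function minus $\varepsilon u_0$.
Lemma~\ref{lem:commit} gives
\begin{equation}\label{eq:V}
\sum_iy_im_i-1\le V(y,w)\le\sum_iy_im_i,\qquad u_0\ge\sum_iw_im_i-\Lambda.
\end{equation}

We next check regularity.
In price stage $i$, the slopes of the value function in $s_i$ lie in $[y_i-2w_i,y_i]\subseteq[-1,1]$.
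If $w_i$ changes by an amount of absolute value $d$, replace $u_0$ by $[u_0-2Rd]_+$.
The final payment then increases on no price path, and the rebate falls by at most $2\varepsilon Rd=2d/N$.
Hence $V$ is $(2/N)$-Lipschitz in each $w_i$.
Suprema of expectations preserve this property, so the value function in signal stage $i$ is $(2/N)$-Lipschitz in $\zeta_i$.

By~\eqref{eq:V}, the first-stage objective lies between $F-1$ and $F$.
Thus $\vD\le\min F\le F(y)\le\min F+1$, and the last inequality is~\eqref{eq:nearopt}.

Under the true measures, $w_i$ is independent of $s_i$ and has mean $\bar w_i=(1-b_i/2)y_i$.
Using $[u_N]_+\ge u_N$ and the bound on $u_0$ in~\eqref{eq:V}, we get
\begin{align*}
\vE&\ge\tau\sum_i(1-y_i)+\sum_iy_ia_{b_i}-1+\sum_i\bar w_im_i-\Lambda-(1+\kappa)\sum_i\bar w_ia_{b_i}\\
&=F(y)+\frac12\sum_ib_iy_i(a_1-m_i)-\kappa\sum_i\bar w_ia_{b_i}-\Lambda-1.
\end{align*}
Here $a_0=0$, so $\sum_i\bar w_ia_{b_i}\le R\sum_ib_iy_i$.
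Also $a_1-\tau\ge4\kappa R$, so~\eqref{eq:nearopt} gives $\sum_ib_iy_i(a_1-m_i)\ge4\kappa R\sum_ib_iy_i-1$.
This proves~\eqref{eq:two}.
The last claim follows because $(\Lambda+2)/(\kappa R)\le2\kappa^{-2}\ln(eNR)+2/\kappa\le L$.
\end{proof}

\begin{theorem}\label{thm:heavy}
For every $\eta>0$ there are $c>0$ and $T_0$ such that the following holds for all $q>2$, $T\ge T_0$, and $1\le n\le(\ln T)/10$.
There is a $1$-regular linear problem with scalar uncertainties and at most $T$ state variables such that, for every rule, some true measures $\nu_t\in\calM_q$ satisfy
\[
\bbP\biggl(\vE\le\vD\ \text{ and }\ \vE-v^*\le c\,T\Bigl(\frac T{\ln T}\Bigr)^{1/(qn)}\biggr)\le\eta.
\]
\end{theorem}
\begin{proof}
Choose $c_0\in(0,1)$ with $16\sqrt{3000c_0}\le\eta/2$.
Use Example~\ref{ex:two} with $\kappa=1/10$, so that $\tau=R/2$, and define $R$ by
\[
\chi=(2R^q)^n=c_0T/\ln T.
\]
For large $T$ the right-hand side is at least $\sqrt T$, so $R^q\ge e^5/2\ge10$, as~\eqref{eq:heavy} requires.
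For large $T$ we also have $R\le T$, $N\ge T/3$, and $L+1\le1000\ln T$.

Apply Lemma~\ref{lem:test} to $z=y$ with $\vartheta=1/8$.
By Proposition~\ref{prop:two}, the probability that the guarantee holds and $\sum_iy_i>N/8$ is at most $\eta/2$.
For large $T$, the probability that $\sum_ib_i>9N/16$ is also at most $\eta/2$.
All costs other than the rebate are nonnegative, so $\vE\ge\tau\sum_i(1-y_i)-1$.
Outside the two events above, the guarantee therefore implies
\[
\vE-v^*\ge\frac R2\Bigl(\frac{7N}8-\frac{9N}{16}\Bigr)-1=\frac{5NR}{32}-1.
\]
Since $R\ge\frac{c_0}2(T/\ln T)^{1/(qn)}$, the theorem follows.
\end{proof}

We can now state the minimax rates.
Fix a class $\calC$ and a confidence level $\alpha\in(0,1)$.
For a given problem, consider the infimum of all $G$ for which some rule satisfies
\[
\bbP(\vE\le\vD\le v^*+G)\ge\alpha\quad\text{whenever all }\nu_t\in\calC.
\]
Let $\Pi_\calC(n,T)$ be the supremum of this quantity over all $1$-regular $T$-stage problems with scalar uncertainties.

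\begin{corollary}\label{cor:minimax}
For each $\alpha\in(0,1)$ and $q>2$ there are $c,C,T_0>0$ such that, for all $T\ge T_0$ and $1\le n\le T^{1/7}$,
\[
c\,T\sqrt{\frac{\ln T}n}\le\Pi_\calS(n,T)\le C\,T\sqrt{\frac{\ln T}n},\qquad
\frac{c\,T\,r_{\calM_q}(n,T)}{(\ln T)^{1/(qn)}}\le\Pi_{\calM_q}(n,T)\le C\,T\,r_{\calM_q}(n,T).
\]
In particular, the bounds for $\calM_q$ agree up to constants when $n\ge\ln\ln T$.
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $\eta=(1-\alpha)/2$.
For the lower bounds take $\eta=\alpha/2$.
Theorem~\ref{thm:subG}, with all costs halved, handles $\calS$.
It also handles $\calM_q$ when $n>(\ln T)/10$, because its measures are then supported on $[0,1]$ and $r_{\calM_q}\le e^5r_\calS$.
Theorem~\ref{thm:heavy} covers the remaining $n$.
\end{proof}

\subsection{Wasserstein Radii Fixed in Advance}

The radii in the guarantee of~\cite{zs} do not depend on the samples.
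Van Parys and Zwart~\cite{vz} showed that transport balls of fixed radius share the sensitivity of the sample mean to a single outlier.
The next theorem shows what this costs over a long horizon.
It matches Proposition~\ref{prop:simple} up to a logarithmic factor, even if the radii are tailored to each stage and to the costs.

\begin{theorem}\label{thm:fixed}
Fix $n\ge1$, $q>2$, and $\eta>0$.
There is $c>0$ such that, for all large $T$, some $1$-regular linear problem with scalar uncertainties and at most $T$ state variables has the following property.
For the Wasserstein model with any deterministic radii $\rho_2,\dots,\rho_T\ge0$, some true measures $\nu_t\in\calM_q$ satisfy
\[
\bbP\Bigl(\vE\le\vD\ \text{ and }\ \vE-v^*\le c\,T\,(T/\ln T)^{1/q}\Bigr)\le\eta.
\]
\end{theorem}
\begin{proof}
Use Example~\ref{ex:two} with $\kappa=1/(10n)$, so that $\tau=R-R/(2n)$.
Let $\beta:=R^{-q}=C_0(\ln T)/T$, where $C_0$ depends only on $n$ and is so large that $N\beta/8-1>L$ for large $T$.
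This is possible because $L=300n^2\ln(eNR)$ and $R\le T$. For large $T$ we also have $\beta\le\kappa$.

Let $\rho'_i$ be the radius in price stage $i$, and let $\hat s_i$ be the sample mean in that stage.
Moving mass to the right raises the mean by exactly the transport cost, and no transport raises it by more. Hence $m_i=\min\{R,\hat s_i+\rho'_i\}$.
Let $I:=\{i:\rho'_i\le R/(4n)\}$.
Call $i$ \emph{misleading} if $b_i=1$ and at least one sample of $s_i$ is zero.
These events are independent, and their probabilities lie in $[\beta/2,n\beta/2]$.

Suppose first that $|I|\ge N/2$.
With probability tending to one, $I$ contains at least $N\beta/8$ misleading indices.
Each of them has $m_i\le R-3R/(4n)=\tau-R/(4n)$.
By~\eqref{eq:nearopt}, the sum of $1-y_i$ over these indices is at most $4n/R\le1$ for large $T$.
Thus $\sum_ib_iy_i\ge N\beta/8-1>L$, and the guarantee fails.

Suppose next that $|I|<N/2$.
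With probability tending to one, at least $N/8$ indices outside $I$ have $b_i=0$, and at most $\sqrt T$ indices are misleading.
An index outside $I$ has $\min\{m_i,\tau\}\ge R/(4n)$.
An index with $b_i=1$ that is not misleading has $\min\{m_i,\tau\}=\tau$.
By Proposition~\ref{prop:two},
\[
\vE-v^*\ge\sum_i\bigl(\min\{m_i,\tau\}-\tau b_i\bigr)-\Lambda-2\ge\frac{NR}{32n}-R\sqrt T-\Lambda-2.
\]
Since $\Lambda=O(R\ln T)$, this exceeds $cT(T/\ln T)^{1/q}$ for a suitable $c$ and all large $T$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Requiring every ambiguity set to contain its true measure looks wasteful when only one inequality is to be guaranteed.
For scalar uncertainty and $n\le T^{1/7}$, we have shown that a suitable choice of such sets is nevertheless optimal in the worst case.
It is optimal up to constants for sub-Gaussian tails, and up to a factor $(\ln T)^{1/(qn)}$ for finite moments.
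Other shapes of ambiguity sets, and tuning to the costs, cannot do better.

The loss is not a limit on what can be learned from the data.
On the same problems, the nominal policy has regret $O(T/\sqrt n)$, and the nominal value plus an explicit term of that order bounds its true cost (Proposition~\ref{prop:simple}).
The loss arises when a single stagewise worst-case recursion must supply both the policy and the bound.

Our examples depend on $n$ and $T$, and they use different unknown measures in different stages.
The lower bounds therefore say nothing about stationary problems, in which samples can be pooled.
Three questions remain open: whether the factor $(\ln T)^{1/(qn)}$ in Corollary~\ref{cor:minimax} can be removed, whether the exponent $1+1/(qn)$ persists in bounded state dimension, and what the optimal rate is when $n>T^{1/7}$.

\end{document}
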